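\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\ep}{\epsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\Gb}{\bar G}

\title{Heavy Traffic Limit of Optimal Pricing and Dispatch in a Closed Queueing Network with General Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a vanishing additive error, the optimal long-run average profit from dynamic pricing and dispatch in a closed queueing network in heavy traffic. Demand is Poisson with rates of order $n$. The static planning problem has an interior, irreducible solution at which revenue has negative curvature, and the fleet is within order $\sqrt n$ of the size that this solution requires. Travel times are positive and may have any distribution with a finite moment of order greater than one. They do not depend on the dispatch decision, and there is no empty repositioning. We prove that the optimal profit is $nr^*-\gamma+o(1)$, where $r^*$ is the static value and $\gamma\in(0,\infty)$ is the value of a Brownian control problem with memory, and we convert nearly optimal Brownian controls into nearly optimal policies. Resource pooling is not required. For a class of networks with deterministic trips, we identify $\gamma$ as a Gaussian persistence exponent. An example shows that mean travel times do not determine $\gamma$.
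\end{abstract}

\section{Introduction}

This paper considers the dynamic control of a closed queueing network whose jobs alternate between waiting in a buffer and traveling. In the ride-hailing application, jobs are cars, buffers are city regions, and trips take place at infinite-server stations. A manager sets prices, which determine the demand rates, and chooses the buffer that serves each customer. The objective is long-run average profit.

Alwan and Ata \cite{AA} prove a diffusion limit for such a network with exponential travel times and no control. Their purpose is to prepare the ground for control, where the practice is to replace the network by a formally derived Brownian control problem \cite{AAZ}. A limit theorem for one policy on bounded time intervals does not justify this practice. One needs to know that no policy can beat the Brownian value in the long run, and that some policy attains it.

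We prove both statements. When demand is of order $n$ and the fleet is critically sized, Theorem~\ref{thm:main} gives
\[
\text{optimal profit rate}=nr^*-\gamma+o(1).
\]
Here $r^*$ is the value of the static planning problem, and $\gamma$ is the value of a convex control problem driven by Gaussian noise. Travel times may be deterministic, lattice, or of infinite variance. The manager may learn about trips in progress in an arbitrary way, for example through elapsed times or through arrival estimates that are revised en route. The limit problem is therefore infinite-dimensional in general. We treat both the accounting in which an unserved customer pays nothing and the accounting with small penalties that underlies \cite{AAZ}. Under the former, an error of $o(1)$ requires stockouts to occupy a fraction $o(1/n)$ of time, which weak convergence cannot detect.

We also study the limit problem. Under complete resource pooling it has a single scalar constraint (Corollary~\ref{cor:pool}). With deterministic trips, local dispatch, lost fares, and a curvature condition satisfied by exponential demand with a common price sensitivity, $\gamma$ is proportional to the decay rate of a weighted Gaussian survival probability, for any number of regions (Theorem~\ref{thm:det}). Finally, splitting one exponential travel station into several with the same overall mean can strictly lower $\gamma$ (Theorem~\ref{thm:sens}). Thus the insensitivity of product-form networks does not survive optimization.

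The main obstacle is that a control action returns later as a disturbance. Holding back a car in one region deprives another region of that car, and with deterministic travel times this echo need not fade. The two-level routing of \cite{AA} provides a remedy. Because the nominal flows are balanced, slowing \emph{all} demand by a common factor can only add jobs to \emph{every} buffer, at \emph{every} later time (Lemma~\ref{lem:surge}). Applying such slowdowns at all time scales repairs approximation errors at small cost. No Bellman equation, Markov property, or mixing estimate is needed.

The scope of the results is as follows. As in \cite{AAZ}, the fleet constraint has no first-order shadow price, and holding costs are of order $n^{-1/2}$ per job. Travel times do not depend on the dispatch decision, empty cars are not repositioned, and we do not obtain a rate of convergence.

\subsection{Literature Review}

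The closest papers are \cite{AA} and Alwan, Ata, and Zhou \cite{AAZ}. The latter follows Harrison \cite{Har} in deriving a Brownian problem for pricing and dispatch. It solves that problem for one exponential travel station under complete resource pooling, but does not prove convergence. Krichagina and Puhalskii \cite{KP} obtain a diffusion limit for an uncontrolled closed system with a general infinite-server station. Our Gaussian noise is of the type that appears in their work.

Asymptotic optimality is known for several classes of open networks. Bell and Williams \cite{BW} and Ata and Kumar \cite{AK} assume complete resource pooling. Budhiraja and Ghosh \cite{BG} prove convergence of discounted values without it, and Budhiraja, Ghosh, and Lee \cite{BGL} treat ergodic rate control of single-class networks. Ergodic control of many-server systems is studied in \cite{ABP,AP} for exponential service times. All of these limits are finite-dimensional. Ata, Guang, Harrison, and Si \cite{AGHS} review the difficulty of translating Brownian solutions into policies, and propose a general translation whose near-optimality they support numerically.

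For vehicle networks with general travel times, the static pricing guarantees of \cite{BFL,BS} were recently made tight by Elmachtoub and Shi \cite{ES}. For a fixed number of regions, their bound allows a loss of order $\sqrt n$. Braverman et al.\ \cite{BDLY} prove fluid-scale optimality for empty-car routing, and Chen, Lei, and Jasin \cite{CLJ} improve on static prices over a finite horizon with deterministic travel times. Balseiro, Ma, and Zhang \cite{BMZ} find the order of the loss of stock-dependent prices for a scarce reusable resource. We know of no earlier result that identifies the optimal profit of a closed network with travel times up to $o(1)$ in heavy traffic, even for exponential travel times.

Several devices in the proofs are borrowed. Randomizing the time origin is the occupation measure method; see Kushner \cite{Kus}. Tracking a planned trajectory is in the spirit of Maglaras \cite{Mag}, and correcting past fluctuations through prices appears in \cite{CLJ}. Theorem~\ref{thm:det} rests on the relation between entropy and drift due to F\"ollmer and to Bou\'e and Dupuis \cite{BD}; see Lehec \cite{Leh}.

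Section~\ref{sec:model} describes the network, and Section~\ref{sec:main} states the assumptions and results. Section~\ref{sec:aux} collects the tools, which Section~\ref{sec:conv} uses to prove Theorem~\ref{thm:main}. The remaining proofs are in Appendices~\ref{app:noise}--\ref{app:sens}.

\medskip
\noindent\textbf{Notation and Technical Preliminaries.}
We write $[J]=\{1,\dots,J\}$, $e_j$ for a unit vector, $\one$ for the vector of ones, and $\Pi$ for the orthogonal projection of $\R^J$ onto $\one^\perp$. Vector inequalities are componentwise, $\ind$ denotes an indicator, and $\|\cdot\|_q$ is the $L^q$ norm. Convolutions are one-sided: $(a*x)(t)=\int_0^\infty a(s)x(t-s)\,ds$, and similarly for measures on $[0,\infty)$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or on time. Filtrations are completed and processes are jointly measurable. An adapted, locally integrable rate is identified with its predictable version, obtained as a limit of backward averages.

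We use the following consequence of the martingale Bernstein inequality. If $M$ is a compensated Poisson integral whose predictable integrand is bounded by a constant $b$, and whose predictable quadratic variation is bounded by a constant $v$, then
\begin{equation}\label{eq:bern}
\|M\|_q\le C_q(\sqrt v+b),\qquad 1\le q<\infty.
\end{equation}

\section{Queueing Network Model}\label{sec:model}

\subsection{Model Primitives}

The $n$th network has $N^n$ jobs, $J$ buffers, and $I$ customer classes. An activity $(i,j)$ in a given set $\mathcal A\subset[I]\times[J]$ serves a class $i$ customer with a job from buffer $j$, at cost $k_{ij}\ge0$.

A trip has a mark $\omega$ in a standard Borel space $S=S_1\sqcup\dots\sqcup S_I$. For class $i$, the mark has law $\nu_i$ on $S_i$. It determines the duration $\sigma(\omega)\in(0,\infty)$ and the destination $d(\omega)\in[J]$. What is known about a trip of age $a$ is described by a $\sigma$-field $\mathcal S_a$ on $S$, increasing in $a\ge0$. We require only that $S_i\in\mathcal S_0$ and $\{\sigma\le a,d=j\}\in\mathcal S_a$. Define the $J\times I$ matrices
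\[
G_{ji}(ds)=\nu_i(\sigma\in ds,\,d=j),\qquad \Gb_{ji}(s)=\nu_i(\sigma>s,\,d=j),\qquad P=\Gb(0),
\]
and let $P_i$ be the $i$th column of $P$.

Let $\mathcal N^n$ be a Poisson random measure on $\R\times S\times\R_+$ with intensity $n\,ds\sum_i\nu_i(d\omega)\,dz$. A point $(s,\omega,z)$ is a potential trip starting at time $s$, and $z$ is used for thinning. Let $\mathcal G_t$ be the $\sigma$-field on $(-\infty,t]\times S$ generated by the sets $A\times B$, where $a\ge0$, $A\subset(-\infty,t-a]$ is Borel, and $B\in\mathcal S_a$. The manager's information $\F^n_t$ is generated by the values of $\mathcal N^n$ on $\mathcal G_t\otimes\mathcal B(\R_+)$ and by an independent uniform random variable. That variable and the unused points serve as randomization.

\subsection{State Dynamics}

At time zero all jobs are in the buffers, with an arbitrary allocation $Q(0)$. A \emph{policy} consists of predictable rates $\lambda_i(t)\in[0,\Lambda_i]$, equal to zero for $t\le0$, and adapted counting processes $D_{ij}$ for $(i,j)\in\mathcal A$. A point with $\omega\in S_i$ is \emph{served} if $z\le\lambda_i(s)$. We require that $D_i:=\sum_jD_{ij}$ counts the served class $i$ points, and that
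\[
Q(t):=Q(0)+\sum_{\text{served}}e_{d}\,\ind\{s+\sigma\le t\}-\sum_{(i,j)\in\mathcal A}e_jD_{ij}(t)\ \ge\ 0,\qquad t\ge0.
\]
Given holding costs $h\in\R^J_+$, the optimal profit is
\[
\mathrm{OPT}^n=\sup_{\text{policies}}\ \liminf_{T\to\infty}\frac1T\,\E\Big[\int_0^T\Big(n\sum_ir_i^n(\lambda_i(t))-\frac{h\cdot Q(t)}{\sqrt n}\Big)dt-k\cdot D(T)\Big].
\]
The functions $r^n_i$ are obtained from continuous concave revenue functions $r_i:[0,\Lambda_i]\to\R$ in one of two ways.

\emph{Model A (lost fares).} Here $r_i^n=r_i$.

\emph{Model B (small penalties).} Here
\[
r_i^n(\lambda)=\max_{\lambda\le\lambda'\le\Lambda_i}\big\{r_i(\lambda')-b_i(\lambda'-\lambda)/\sqrt n\big\},\qquad b_i>0.
\]
That is, revenue is credited on all demand at the posted price, and each unserved customer costs $b_i/\sqrt n$. This is the scaling of \cite{AAZ}, with the penalty charged per customer instead of per unit of idle time.

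The network of \cite{AA} has $I=J$ and $\mathcal A=\{(j,j):j\in[J]\}$. Its marks consist of an infinite-server station, an exponential duration, and a destination.

\section{Heavy Traffic Assumption and Main Results}\label{sec:main}

The static planning problem, which ignores the fleet size, is
\begin{equation}\label{eq:static}
r^*=\max\Big\{\sum_ir_i(\lambda_i)-k\cdot x:\ x\in\R_+^{\mathcal A},\ \lambda_i=\sum_jx_{ij}\le\Lambda_i,\ \sum_{(i,j)\in\mathcal A}x_{ij}(P_i-e_j)=0\Big\}.
\end{equation}
Fix an optimal solution $(\lambda^*,x^*)$, and call $(i,j)$ \emph{basic} if $x^*_{ij}>0$.

\begin{assumption}[Regularity]\label{as:reg}
\leavevmode
\begin{enumerate}
\item[(a)] For each $i$, we have $0<\lambda_i^*<\Lambda_i$, the function $r_i$ is $C^2$ near $\lambda_i^*$, and $\alpha_i:=-r_i''(\lambda_i^*)/2>0$. In Model B, we also have $r_i'(\lambda_i^*)=0$.
\item[(b)] The graph on $[J]$ with an edge $j\to j'$ whenever $P_{j'i}>0$ for some basic $(i,j)$ is strongly connected.
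\item[(c)] For some $\kappa\in(0,1)$ and all $i$, we have $\int\sigma^{1+\kappa}\,d\nu_i<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Heavy Traffic Assumption]\label{as:ht}
Let $m=\sum_i\lambda_i^*\int\sigma\,d\nu_i$. As $n\to\infty$, $\beta^n:=(N^n-nm)/\sqrt n\to\beta\in\R$.
\end{assumption}

For the network of \cite{AA}, the balance constraint in \eqref{eq:static} and the equality $N^n=nm$ are the two critical loading conditions of that paper.

The optimality conditions for \eqref{eq:static} provide $\psi\in\R^J$ such that the reduced costs
\begin{equation}\label{eq:red}
\hat k_{ij}:=k_{ij}-r_i'(\lambda_i^*)-\psi\cdot(P_i-e_j)
\end{equation}
are nonnegative and vanish on basic activities. Let $O_i=\sum_j(x^*_{ij}/\lambda^*_i)e_j$, and let $R$ and $\Gamma$ be the matrices with columns $R_i=P_i-O_i$ and $\Gamma_{ij}=e_j-O_i$. These columns lie in $\one^\perp$, and
\begin{equation}\label{eq:bal}
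R\lambda^*=0,\qquad \sum_jx^*_{ij}\Gamma_{ij}=0\quad\text{for each }i.
\end{equation}
Set $\mathcal Y=\{y\in\R_+^{\mathcal A}:\hat k\cdot y=0\}$.

\medskip
\noindent\textbf{Noise Processes.}
Let $\mu=ds\otimes\sum_i\lambda_i^*\nu_i$. For predictable rates $\lambda$ and $f\in L^2(\mu)$, let $W^\lambda(f)$ be $n^{-1/2}$ times the compensated integral of $f(s,\omega)\ind\{z\le\lambda_i(s)\}$ against $\mathcal N^n$, where $i$ is the class of $\omega$. The \emph{nominal noise} $W^n$ is the case $\lambda\equiv\lambda^*$ on all of $\R$. Its finite-dimensional distributions converge to those of the Gaussian white noise $W=W^\infty$, and both have covariance $\int ff'\,d\mu$.

Write $f_t(s,\omega)=f(s-t,\omega)$. Let $H$ be the subspace of $L^2(\mu)$ consisting of the $\mathcal G_0$-measurable functions, extended by zero to $s>0$. Let $\F_t^\infty$ be generated by $\{W(f_t):f\in H\}$. For $n\le\infty$, a process $U$ is \emph{causal} if $U(0)$ is an integrable, $\F_0^n$-measurable function of $\mathcal N^n$ (of $W$ when $n=\infty$), and $U(t)$ is the same function of the noise shifted by $t$.

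Define $g(s,\omega)=e_d\ind\{s+\sigma\le0\}-O_i\ind\{s\le0\}$ for $\omega\in S_i$, and set
\[
\xi^n(t)=W^n(g_t-g),\qquad \zeta^n(t)=-W^n(\one\cdot g_t)=W^n(\ind\{s\le t<s+\sigma\}).
\]
We omit the superscript when the noise is clear. The function $\one\cdot g$ and the components of $g_t-g$ for $t\le0$ belong to $H\cap L^1\cap L^\infty$. Moreover, $\int|g_t-g|^2d\mu\le C|t|$.

\medskip
\noindent\textbf{Diffusion-Scaled Processes.}
For a policy, let
\[
u=\sqrt n(\lambda-\lambda^*),\qquad Z=Q/\sqrt n,\qquad X=Z+\Gb*u.
\]
The increment $Q(t)-Q(t')$ is the sum of $g_t-g_{t'}$ over served points, minus $\Gamma(D(t)-D(t'))$. Also, $\int g_t(s,\cdot)\,d\nu_i=R_i-\Gb_i(t-s)$ for $s\le t$. Subtracting compensators and using \eqref{eq:bal} gives the first equation below. Counting all the jobs gives the second:
\begin{align}
X(t)-X(t')&=W^\lambda(g_t-g_{t'})+R\int_{t'}^tu(s)\,ds-n^{-1/2}\Gamma\big(D(t)-D(t')\big),\label{eq:pre1}\\
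\one\cdot X(t)&=\beta^n+W^\lambda(\one\cdot g_t).\label{eq:pre2}
\end{align}

\medskip
\noindent\textbf{The Brownian Control Problem.}
Define $\ell(u)=\sum_i\ell_i(u_i)$ and an exponent $p$ by
\begin{align*}
\text{Model A:}&\quad \ell_i(u)=\alpha_iu^2,\quad p=2;\\
\text{Model B:}&\quad \ell_i(u)=\min_{u'\ge u}\{\alpha_iu'^2+b_i(u'-u)\},\quad p=1.
\end{align*}
A triple $(u,y,Z)$ that is causal for $W$ and takes values in $\R^I\times\mathcal Y\times\R_+^J$ is \emph{admissible} if $X=Z+\Gb*u$ satisfies, almost surely for each $t'\le t$,
\begin{align}
X(t)-X(t')&=\xi(t)-\xi(t')+\int_{t'}^t\big(Ru(s)-\Gamma y(s)\big)\,ds,\label{eq:b1}\\
\one\cdot X(t)&=\beta-\zeta(t).\label{eq:b2}
\end{align}
The \emph{cost} of a causal triple is $\E[\ell(u(0))+h\cdot Z(0)]$. Let $\gamma$ be the infimum of the cost over admissible triples.

For the network of \cite{AA}, these are the limit equations of that paper with $-u_j\,dt$ in place of $\mu_j\,dI_j^*$, after the infinite-server contents have been solved for. (The off-diagonal covariances $\Sigma_{i,j}$ and $\Sigma_{J+l,J+k}$ displayed there should be zero, since splitting a Poisson stream gives independent streams. We do not use those formulas.)

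\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:ht}, in both Model A and Model B, we have $0<\gamma<\infty$ and
\[
\mathrm{OPT}^n=nr^*-\gamma+o(1)\qquad\text{as }n\to\infty.
\]
\end{theorem}

Section~\ref{sec:upper} constructs, from nearly optimal Brownian controls, policies whose loss is arbitrarily close to $\gamma$ for large $n$. Assumptions~\ref{as:reg} and~\ref{as:ht} remain in force for the rest of the paper.

\begin{corollary}\label{cor:pool}
If the bipartite graph of basic activities is connected, then $\gamma$ is the infimum of $\E[\ell(u(0))+(\min_jh_j)\mathcal W(0)]$ over causal $u$ such that
\[
\mathcal W(t):=\beta-\zeta(t)-\sum_i\int_0^\infty\nu_i(\sigma>s)\,u_i(t-s)\,ds\ \ge\ 0.
\]
\end{corollary}

With one exponential travel station and no advance information, $\mathcal W$ is a controlled Ornstein--Uhlenbeck process. Model B then gives a one-dimensional workload problem of the kind solved in \cite{AAZ}. The next result requires no pooling.

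\begin{theorem}\label{thm:det}
Consider Model A. Suppose that each class $i$ has one activity $(i,o_i)$ and a deterministic mark, with duration $\tau_i$ and destination $d_i$. Suppose also that $2\alpha_i\lambda_i^*=\theta$ for all $i$. Let $B_i$ be independent Brownian motions started at zero with variance parameters $\lambda_i^*$, let $\tau=\max_i\tau_i$, and define
\begin{align*}
Z^x(t)&=x+\sum_i\big(e_{d_i}B_i(t-\tau_i)-e_{o_i}B_i(t)\big),\\
\pi_T(x)&=\E\Big[\exp\Big(-\frac1\theta\int_\tau^Th\cdot Z^x(t)\,dt\Big)\,\ind\{Z^x\ge0\text{ on }[\tau,T]\}\Big].
\end{align*}
Then
\[
\gamma=-\theta\lim_{T\to\infty}\frac1T\log\sup_{\one\cdot x=\beta}\pi_T(x).
\]
\end{theorem}

The curvature condition holds for demand functions $\Lambda_ie^{-\text{price}/\theta}$. When $I=J=1$, $\lambda^*=\tau=1$, and $h=0$, the ratio $\gamma/\theta$ is Shepp's constant \cite{She} at level $\beta$. At $\beta=0$, the numerical value $1.5972$ from \cite{NZ} gives $\gamma\approx3.19\,\alpha_1$. This may be compared with the following exact statement.

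\begin{theorem}\label{thm:sens}
Consider Model A with $I=J=1$, $\lambda^*=1$, and $\beta=h=0$. Suppose that a trip visits infinite-server station $k\in[K]$ with probability $p_k>0$ and lasts an exponential time of rate $\eta_k$, where $\sum_kp_k/\eta_k=1$. The manager observes only the station of each trip and its completion. Then $\gamma=4\alpha_1$ if all $\eta_k$ are equal, and $\gamma<4\alpha_1$ otherwise.
\end{theorem}

In this example, a price that depends only on the number of idle jobs earns a profit that depends only on the mean travel time \cite[Proposition 1]{BMZ}. Such prices therefore lose at least $4\alpha_1-o(1)$, and they do not attain $\gamma$ when the rates differ.

\section{Auxiliary Results}\label{sec:aux}

We first express the loss as a sum of nonnegative terms. For $\lambda=\lambda^*+u/\sqrt n\in\prod_i[0,\Lambda_i]$, define
\[
\ell^n(u)=n\sum_i\big[r_i(\lambda_i^*)+r_i'(\lambda_i^*)(\lambda_i-\lambda_i^*)-r_i^n(\lambda_i)\big].
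\]

\begin{lemma}\label{lem:loss}
The functions $\ell^n$ are nonnegative and convex, converge locally uniformly to $\ell$, and satisfy $c|u|^p-C\le\ell^n(u)\le C|u|^2$. Moreover,
\begin{equation}\label{eq:loss}
\gamma^n:=nr^*-\mathrm{OPT}^n=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^T\big(\ell^n(u)+h\cdot Z\big)\,dt+\hat k\cdot D(T)\Big].
\end{equation}
\end{lemma}

\begin{proof}
In Model A, the assertions about $\ell^n$ follow from concavity, Taylor's formula, and compactness of $[0,\Lambda_i]$. In Model B, the $i$th term is the minimum over $u'\ge u_i$ of the Model A term at $u'$ plus $b_i(u'-u_i)$. The same assertions follow, because the minimizers stay bounded when $u_i$ does.

The expected change over $[0,T]$ in the vector of jobs at or bound for each buffer is $\sum_{(i,j)}(P_i-e_j)\E D_{ij}(T)$. This quantity is bounded in $T$ because the network is closed. Also, $\E D_i(T)=n\E\int_0^T\lambda_i\,dt$. Substituting \eqref{eq:red} into the profit, and noting that $r^*=\sum_i[r_i(\lambda_i^*)-r_i'(\lambda_i^*)\lambda_i^*]$, gives \eqref{eq:loss}.
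\end{proof}

All our repairs of a Brownian control will lower the demand rates. For random vectors $u$ and $w\ge0$,
\begin{equation}\label{eq:pert}
\E\ell(u-w)\le\E\ell(u)+C\|w\|_p\big(1+\E\ell(u)+\|w\|_p\big).
\end{equation}
This follows from the Cauchy--Schwarz inequality in Model A and from $\ell_i'\ge-b_i$ in Model B.

\begin{lemma}\label{lem:steer}
There are Lipschitz maps $\Phi_1:\one^\perp\to-\R_+^I$ and $\Phi_2:\one^\perp\to\mathcal Y$, vanishing at zero, such that $R\Phi_1(x)-\Gamma\Phi_2(x)=x$. There is also a Borel map $\Phi_3$ from the closed cone $\Gamma\mathcal Y$ to $\mathcal Y$ such that $\Gamma\Phi_3(x)=x$ and $|\Phi_3(x)|\le C|x|$.
\end{lemma}

\begin{proof}
Suppose that a vector is orthogonal to $P_i-e_j=R_i-\Gamma_{ij}$ for every basic $(i,j)$. The set of its largest coordinates is then closed under the edges in Assumption~\ref{as:reg}(b), so the vector is constant. Hence the vectors $R_i-\Gamma_{ij}$ with $(i,j)$ basic span $\one^\perp$. Choose linear maps $L_1,L_2$ on $\one^\perp$ such that $RL_1x-\Gamma L_2x=x$ and $L_2x$ is supported on basic activities. By \eqref{eq:bal}, we may take $\Phi_1(x)=L_1x-C|x|\lambda^*$ and $\Phi_2(x)=L_2x+C|x|x^*$ with $C$ large.

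By Carath\'eodory's theorem, $\Gamma\mathcal Y$ is a finite union of cones generated by linearly independent columns with zero reduced cost. Let $\Phi_3(x)$ be the coefficient vector of $x$ in the first such cone containing it.
\end{proof}

If $u$ is replaced by $u-\lambda^*v$ for a scalar process $v\ge0$, then \eqref{eq:b1}--\eqref{eq:b2} hold with the same $X$, because $R\lambda^*=0$. The only effect is that $Z$ increases by $(\Gb\lambda^*)*v$. The next lemma shows that any absolutely continuous deficit can be removed in this way without anticipation.

\begin{lemma}\label{lem:surge}
For each $\ep>0$ there is a continuous function $V_\ep:\R^J\times\R^J\to\R_+$ such that every locally absolutely continuous $z:\R\to\R^J$ satisfies
\[
z+(\Gb\lambda^*)*V_\ep(z,z')\ \ge\ 2\ep\one.
\]
Moreover, $V_\ep(z,z')\le C\ep+C(|z|+|z'|)\ind\{\min_jz_j<-\ep\}$, with $C$ independent of $\ep$.
\end{lemma}

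\begin{proof}
The function $\Gb\lambda^*$ is nonnegative and right continuous, and its $j$th coordinate at zero is $\sum_ix^*_{ij}>0$. Thus $\Gb\lambda^*\ge c_0\one$ on $[0,s_0]$ for some $c_0,s_0>0$. Let
\[
\chi(x)=\sqrt{((x+\ep)^-)^2+\ep^2}-\ep.
\]
This function is $C^1$ and nonnegative, vanishes on $[-\ep,\infty)$, and satisfies $|\chi'|\le1$ and $x+\chi(x)\ge-2\ep$. Put
\[
a=4\ep+\sum_j\chi(z_j),\qquad a'=\sum_j\chi'(z_j)z_j',\qquad V_\ep=c_0^{-1}\big(a/s_0+|a'|\big).
\]
The stated bound on $V_\ep$ is immediate. Each coordinate of $(\Gb\lambda^*)*V_\ep$ at time $t$ is at least
\[
\frac1{s_0}\int_{t-s_0}^ta(s)\,ds+\int_{t-s_0}^t|a'(s)|\,ds\ \ge\ a(t),
\]
and $z_j(t)+a(t)\ge2\ep$.
\end{proof}

We next transfer controls from Gaussian to Poisson noise. Start from the processes $t\mapsto W^n(f_t)$ with $f\in H\cap L^1\cap L^\infty$. Allow two operations: applying a continuous function of polynomial growth to finitely many processes, and convolving with a finite signed measure on $[0,\infty)$. A family $(U^n)_{n\le\infty}$ is \emph{regular} if it is obtained by a finite sequence of these operations that does not depend on $n$.

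\begin{lemma}\label{lem:noise}
\leavevmode
\begin{enumerate}
\item[(a)] If $(U^n)$ is regular, then each $U^n$ is causal, $\sup_n\|U^n(0)\|_q<\infty$ for all $q<\infty$, and $\E U^n(0)\to\E U^\infty(0)$.
\item[(b)] If $f\perp H$, then $\sup_t\big\|\E[e^{\mathrm iW^n(f_t)}\mid\F_t^n]-\E e^{\mathrm iW^n(f)}\big\|_1\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

Fix a smooth probability density $\rho$ supported in $(0,1)$. For $\delta\in\{2^{-k}:k\ge0\}$, let $\rho_\delta=\delta^{-1}\rho(\cdot/\delta)$, $\xi_\delta=\rho_\delta*\xi$, and $\zeta_\delta=\rho_\delta*\zeta$. The \emph{$\delta$-problem} is the Brownian control problem with $(\xi_\delta,\zeta_\delta)$ in place of $(\xi,\zeta)$, and with the added requirement that $u(0),y(0),Z(0)\in L^p$. Denote its value by $\gamma_\delta$.

\begin{proposition}\label{prop:plan}
For each $\delta$ we have $\gamma_\delta<\infty$, and there is an $\ep>0$ with the following property. For $1/\delta\le n\le\infty$, there are causal triples $(u^n,y^n,Z^n)$, with $y^n\in\mathcal Y$, that solve \eqref{eq:b1}--\eqref{eq:b2} with noise $(\xi^n,\zeta^n)$ and satisfy:
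\begin{enumerate}
\item[(a)] each moment of $(u^n,y^n,Z^n)(0)$ is bounded in $n$;
\item[(b)] $\|(Z^n(0)-2\ep\one)^-\|_q\le C_qn^{-1/2}$ for all $q<\infty$, and $Z^\infty(0)\ge2\ep\one$;
\item[(c)] the cost for $n=\infty$ and the limit superior of the costs as $n\to\infty$ are at most $\gamma_\delta+C\delta^{1/4}(1+\gamma_\delta)$, with $C$ independent of $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

\begin{corollary}\label{cor:delta}
We have $0<\gamma<\infty$, $\gamma_\delta\le\gamma$, and $\gamma_\delta\to\gamma$ as $\delta\to0$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:plan} with $n=\infty$ gives $\gamma\le\gamma_\delta+C\delta^{1/4}(1+\gamma_\delta)<\infty$.

Take an admissible triple of finite cost. Then $u(0)\in L^p$. By \eqref{eq:b2} and $Z\ge0$, also $Z(0),X(0)\in L^p$. Convolve the triple with $\rho_\delta$. The process
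\[
\Gamma(\rho_\delta*y)=\xi_\delta'+R(\rho_\delta*u)-\rho_\delta'*X
\]
is in $L^p$, so we may replace $\rho_\delta*y$ by $\Phi_3(\Gamma(\rho_\delta*y))$. The result is feasible for the $\delta$-problem, and its cost is no larger by Jensen's inequality. Hence $\gamma_\delta\le\gamma$, and convergence follows.

Finally, \eqref{eq:b2} and $Z\ge0$ give $C\sum_i\E u_i(0)^-\ge\E(\zeta(0)-\beta)^+>0$. Since $\E\ell_i(u_i)\ge\ell_i(-\E u_i^-)$, the costs are bounded away from zero.
\end{proof}

The same smoothing applies if $\int y$ is replaced by a nondecreasing process with causal increments. In Model B it also applies if such a process, charged at rates $b_i$, is subtracted from $\int u$. Thus allowing singular dispatch and idleness controls does not change $\gamma$.

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
The stated infimum is the Brownian control problem for one buffer with the same noise and holding cost $\min_jh_j$. By Corollary~\ref{cor:delta}, it suffices to compare the two $\delta$-problems. Passing from $Z$ to $\mathcal W=\one\cdot Z$ preserves feasibility and does not increase the cost.

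Conversely, given $(u,\mathcal W)$, let $Z=\mathcal We_j$, where $j$ minimizes $h_j$. Since $(\Gb*u)'=Pu-G*u$, the process $X=Z+\Gb*u$ has a derivative in $L^p$. Connectedness and \eqref{eq:bal} give $\Gamma\mathcal Y=\one^\perp$. Hence $y=\Phi_3(\xi_\delta'+Ru-X')$ completes a feasible triple with the same cost.
\end{proof}

The last tool extracts a causal control from nonstationary controls on long intervals.

\begin{proposition}\label{prop:close}
Let $T_n\to\infty$ and $t_0\ge0$. Let $(W_n,\ell_n)$ be either $(W^n,\ell^n)$ for all $n$, or a copy of $W$ together with $\ell$ for all $n$. For each $n$, suppose that the following objects are given.
\begin{enumerate}
\item[(i)] A filtration to which $W_n(f_t)$ is adapted for $f\in H$, and for which the conclusion of Lemma~\ref{lem:noise}(b) holds.
\item[(ii)] Adapted processes $u$ and $Z\ge0$ that vanish outside $[0,T_n]$ and $[t_0,T_n]$, respectively, and a process $Y$ with increments in $\mathcal Y$.
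\end{enumerate}
Suppose that $X=Z+\Gb*u$ satisfies, for $t_0\le t'\le t\le T_n$,
\begin{align*}
X(t)-X(t')&=W_n(g_t-g_{t'})+R\int_{t'}^tu\,ds-\Gamma(Y(t)-Y(t'))+\varepsilon_1(t',t),\\
\one\cdot X(t)&=\beta+W_n(\one\cdot g_t)+\varepsilon_2(t).
\end{align*}
Set the errors to zero outside this range, and suppose that
\begin{equation}\label{eq:err}
\frac1{T_n}\E\int_0^{T_n}\Big(\int_0^1|\varepsilon_1(t-s,t)|\,ds+\varepsilon_2(t)^2\Big)dt\to0.
\end{equation}
Then $\displaystyle\gamma\le\liminf_{n\to\infty}\frac1{T_n}\E\int_0^{T_n}\big(\ell_n(u)+h\cdot Z\big)\,dt$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:close}.
\end{proof}

\section{Main Convergence Results}\label{sec:conv}

Section~\ref{sec:lower} bounds the loss of every policy from below, and Section~\ref{sec:upper} constructs policies that match the bound. Both use the fact that $W^\lambda(f)-W^n(f)$ is a compensated Poisson integral for the larger filtration that reveals each mark when its trip begins. Its predictable quadratic variation is
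\begin{equation}\label{eq:qv}
\sum_i\int|\lambda_i(s)-\lambda_i^*|\,f(s,\omega)^2\,\nu_i(d\omega)\,ds.
\end{equation}

\subsection{Asymptotic Lower Bound}\label{sec:lower}

\begin{lemma}\label{lem:lower}
We have $\liminf_n\gamma^n\ge\gamma$.
\end{lemma}

\begin{proof}
We may pass to a subsequence along which $\gamma^n$ tends to its limit inferior, and assume that this limit is finite. Choose policies and horizons $T_n\ge n$ for which the average in \eqref{eq:loss} at $T_n$ is at most $\gamma^n+1/n$. The horizons can be taken so large that
\begin{equation}\label{eq:trans}
\frac n{T_n}\int_0^{T_n}\Big(\int_t^\infty|\Gb(s)|\,ds\Big)^2dt\to0.
\end{equation}
Set $u$ and $Z$ to zero outside $[0,T_n]$, and let $Y$ consist of the coordinates of $n^{-1/2}D$ with zero reduced cost. By \eqref{eq:pre1}--\eqref{eq:pre2}, the equations of Proposition~\ref{prop:close} hold with $t_0=0$. The errors have four sources.

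The first is $\beta^n-\beta$, which tends to zero. The second is the change in $\Gb*u$ caused by discarding $u=-\sqrt n\lambda^*$ at negative times, which is controlled by \eqref{eq:trans}. The third consists of the activities with $\hat k_{ij}>0$, for which $n^{-1/2}\E D_{ij}(T_n)/T_n\le Cn^{-1/2}$.

The fourth is the replacement of $W^\lambda$ by $W^n$. By Lemma~\ref{lem:loss}, the average of $\E|\lambda-\lambda^*|$ over $[0,T_n]$ is $O(n^{-1/2})$. For $f\in H$, \eqref{eq:qv} therefore gives
\[
\frac1{T_n}\int_0^{T_n}\E|W^\lambda(f_t)-W^n(f_t)|^2dt\le\frac{C}{\sqrt n}\int f^2d\mu+\frac1{T_n}\int_0^{T_n}\!\int_{s\le-t}f^2\,d\mu\,dt\to0.
\]
Apply this to $\one\cdot g$ and to the components of $g-g_{-a}$, using dominated convergence over $a\in[0,1]$. This verifies \eqref{eq:err}, and Proposition~\ref{prop:close} gives the result.
\end{proof}

\subsection{Asymptotically Optimal Policies}\label{sec:upper}

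Fix $\delta$, and take $\ep$ and the \emph{plan} $(u,y,Z)=(u^n,y^n,Z^n)$ from Proposition~\ref{prop:plan}. Let $X=Z+\Gb*u$ and $T=n^{4/\kappa}$. Call a quantity \emph{negligible} if it is $O(n^{-r})$ for every $r$.

We first make a virtual network track the plan on $[0,T]$. Its buffer contents may be negative, and it also serves points at negative times, which we call \emph{phantom trips}.

\emph{Prices.} Obtain $\hat u$ and $\hat y$ by truncating each coordinate of $u+w$ and $y+\tilde w$ to $[-n^{1/4},n^{1/4}]$, where the corrections $w$ and $\tilde w\in\mathcal Y$ are defined below. Use the rates $\lambda=\lambda^*+\hat u/\sqrt n$ on all of $\R$. They are feasible for large $n$.

\emph{Dispatch.} For large $n$, the numbers
\[
q_{ij}=\frac{x^*_{ij}}{\lambda_i^*}\Big(1-\sum_{j'}\frac{\hat y_{ij'}}{\sqrt n\lambda_i}\Big)+\frac{\hat y_{ij}}{\sqrt n\lambda_i}
\]
form a probability vector on the class $i$ activities with zero reduced cost. Give each such activity a score, initially zero. When a class $i$ customer is served after time zero, add $q_{ij}$ to the scores, use an activity with the largest score, and subtract one from its score. The scores of a class sum to zero and remain above $-1$. Hence $|D_{ij}(t)-\int_0^tq_{ij}\,dD_i|\le C$.

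\emph{Corrections.} Define the adapted process
\[
M(t)=(W^\lambda-W^n)(g_t-g)-\Gamma\Big(n^{-1/2}D(t)-\int_0^t\hat y\,ds\Big),\qquad t\ge0.
\]
Set $w=\tilde w=0$ up to time $1$. On $(l,l+1]$, for integers $l\ge1$, set
\[
(w,\tilde w)=(\Phi_1,\Phi_2)\big(-\Pi(M(l)-M(l-1))\big).
\]
This defines the rates recursively over unit intervals.

\emph{Initial state.} Let $F_j(t)$ count the phantom trips to buffer $j$ that are unfinished at time $t\ge0$. By rounding, choose an integer vector $\hat Q(0)$ such that
\[
\one\cdot\big(\hat Q(0)+F(0)\big)=N^n,\qquad \big|\Pi\big(n^{-1/2}\hat Q(0)+(\Gb*\hat u)(0)-X(0)\big)\big|\le Cn^{-1/2}.
\]
Thereafter $\hat Q$ increases at trip completions, including phantom ones, and decreases at dispatches. With $\hat Z=\hat Q/\sqrt n$ and $\hat X=\hat Z+\Gb*\hat u$, the pair $(\hat X,\hat u)$ satisfies \eqref{eq:pre1}--\eqref{eq:pre2} for $0\le t'\le t$.

\begin{lemma}\label{lem:track}
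The probability that some coordinate of $\hat Q$ is nonpositive somewhere on $[0,T]$ is negligible. Moreover,
\[
\frac1T\E\int_0^T\big(\ell^n(\hat u)+h\cdot\hat Z^+\big)\,dt\le\E[\ell(u(0))+h\cdot Z(0)]+o(1).
\]
\end{lemma}

\begin{proof}
Whatever the corrections are, $|\lambda-\lambda^*|\le Cn^{-1/4}$. By \eqref{eq:bern} and \eqref{eq:qv}, both $(W^\lambda-W^n)(\one\cdot g_t)$ and $(W^\lambda-W^n)(g_t-g_{t'})$ for $|t-t'|\le1$ have $L^q$ norm at most $C_qn^{-1/8}$.

By \eqref{eq:bal}, $\sum_jq_{ij}\Gamma_{ij}=\sum_j\hat y_{ij}\Gamma_{ij}/(\sqrt n\lambda_i)$. Since $D_i$ has intensity $n\lambda_i$, the second term of $M$ is within $Cn^{-1/2}$ of a compensated Poisson integral with jumps $O(n^{-3/4})$ and intensity $O(n)$. Therefore
\begin{equation}\label{eq:M}
\|M(t)-M(t')\|_q\le C_qn^{-1/8},\qquad |t-t'|\le1.
\end{equation}
The same bound holds for $w$ and $\tilde w$. By Proposition~\ref{prop:plan}(a) and Markov's inequality, the truncation errors $\hat u-u-w$ and $\hat y-y-\tilde w$ then have negligible $L^q$ norms. So do their integrals over $[0,T]$, since $T$ is polynomial in $n$.

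Subtract \eqref{eq:b1} from \eqref{eq:pre1}. For $t\in[l,l+1]$ with $l\ge1$ and $t\le T$, the corrections telescope and give
\[
\Pi(\hat X-X)(t)=\Pi\big[M(t)-M(l)+(l+1-t)(M(l)-M(l-1))\big]+O_{L^q}(n^{-1/2}).
\]
For $t\le1$, the bracket is replaced by $M(t)$. Subtracting \eqref{eq:b2} from \eqref{eq:pre2} gives
\[
\one\cdot(\hat X-X)(t)=\beta^n-\beta+(W^\lambda-W^n)(\one\cdot g_t).
\]
Since $\Gb$ is integrable and $\|\hat u-u\|_q\le C_qn^{-1/8}$, we conclude that
\begin{equation}\label{eq:track}
\sup_{0\le t\le T}\big\|\hat Z(t)-Z(t)-J^{-1}(\beta^n-\beta)\one\big\|_q\le C_qn^{-1/8}.
\end{equation}

By \eqref{eq:track} and Proposition~\ref{prop:plan}(b), the probability that $\min_j\hat Q_j(t)<\ep\sqrt n$ is negligible, uniformly in $t\le T$. The number of dispatches in an interval of length $1/n$ is bounded by a Poisson variable of mean $\sum_i\Lambda_i$. It thus reaches $\ep\sqrt n$ with negligible probability. A union bound over the grid of mesh $1/n$ proves the first assertion.

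The second assertion follows from \eqref{eq:track}, the bound on $\hat u-u$, Proposition~\ref{prop:plan}(a)--(b), and the convergence and quadratic bound in Lemma~\ref{lem:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:delta} and Lemma~\ref{lem:lower}, it remains to show that $\limsup_n\gamma^n\le\gamma$. We operate the real network in cycles. Each cycle begins with all jobs idle and has three phases.

\emph{Preparation.} Use the randomization to simulate a fresh copy of $\mathcal N^n$ at negative times, and compute $\hat Q(0)$ and $F(0)$ from it. If $\hat Q(0)\ge\one$, bring the real buffers to the allocation $\hat Q(0)+F(0)$ by moving one job at a time. When that job is in buffer $j$, choose a basic activity $(i,j)$ uniformly at random, serve one class $i$ customer with it, and wait until the trip ends. No other customer is served meanwhile. By Assumption~\ref{as:reg}(b), the job reaches any prescribed buffer in bounded expected time. Finally, wait until the next integer time. This phase has expected length at most $Cn$.

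\emph{Tracking.} Take the current time as the origin. It is an integer-valued stopping time, so the future Poisson points and the simulated past together form a copy of $\mathcal N^n$. For a period of length $T$, use the prices and dispatch decisions of the virtual network. If some coordinate of $\hat Q$ is or becomes nonpositive, serve no further customers in this period. While customers are being served, the real buffer contents are $\hat Q+F\ge0$, so the policy is feasible.

\emph{Emptying.} Serve no customers until all trips have ended. Bounding the largest value of $\sigma^{1+\kappa}$ by the sum over served trips shows that this phase has expected length at most $(CnT)^{1/(1+\kappa)}$.

Only activities with zero reduced cost are used, so the loss rate in \eqref{eq:loss} is always between $0$ and $Cn$. Assumption~\ref{as:reg}(c) gives $\E|F(t)|\le Cnt^{-\kappa}$. By Lemma~\ref{lem:track}, the expected loss in a cycle, given the preceding cycles, is at most
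\[
T\big(\E[\ell(u(0))+h\cdot Z(0)]+o(1)\big)+C\sqrt n\,T^{1-\kappa}+Cn^2+Cn(nT)^{1/(1+\kappa)}.
\]
The last three terms are $o(T)$ because $T=n^{4/\kappa}$. At most $t/T+1$ cycles begin in $[0,t]$, and losses are nonnegative. Hence Proposition~\ref{prop:plan}(c) gives
\[
\limsup_n\gamma^n\le\gamma_\delta+C\delta^{1/4}(1+\gamma_\delta).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\emph{Part (a).} Both operations preserve causality. The moment bounds follow from \eqref{eq:bern} and the inequalities of H\"older and Minkowski.

We claim that, for every $q<\infty$, the variable $U^n(0)$ can be approximated in $L^q$, uniformly in $n\le\infty$, by $\Psi(W^n(f^1),\dots,W^n(f^r))$ with $\Psi$ bounded and uniformly continuous and $f^1,\dots,f^r\in L^2(\mu)$. For the starting processes, this follows by truncation. A continuous function of polynomial growth preserves the property, by the moment bounds and uniform continuity on compact sets. For convolutions, note that
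\[
\|W^n(f_t)-W^n(f_{t'})\|_2=\|f_t-f_{t'}\|_{L^2(\mu)}.
\]
Thus $t\mapsto\Psi(W^n(f_t^1),\dots,W^n(f_t^r))$ is bounded and is continuous in $L^q$ uniformly in $n$. Its integral against a finite measure is therefore approximated by finite sums, uniformly in $n$. This proves the claim. Convergence of expectations now follows from the convergence of the finite-dimensional distributions of $W^n$.

\emph{Part (b).} By shift invariance, take $t=0$. Let $\mathcal P$ be the orthogonal projection onto $H$. It is a conditional expectation on $\{s\le0\}$, and so contracts $L^1$. Hence $H^\perp\cap L^1$ is dense in $H^\perp$, and by the isometry we may assume that $f\in L^1$.

Put $\varphi=e^{\mathrm if/\sqrt n}-1$. Up to a constant of modulus one, $e^{\mathrm iW^n(f)}$ equals $\prod(1+\varphi)$, the product being over the points with $z\le\lambda_i^*$. The formula $\E\prod(1+\varphi)=\exp(n\int\varphi\,d\mu)$ and its analogue for all points of $\mathcal N^n$ give
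\[
\E\Big[\prod(1+\varphi)\,\Big|\,\F_0^n\Big]=\exp\Big(n\int_{s>0}\varphi\,d\mu\Big)\prod(1+\mathcal P\varphi).
\]
Indeed, the two sides have the same expectation against $\prod(1+\varphi')$, taken over all points, whenever $\varphi'$ is bounded, $\mathcal G_0\otimes\mathcal B(\R_+)$-measurable, and supported on a set of finite measure.

By the same formula, the variance of this conditional expectation is at most $\exp(n\|\mathcal P\varphi\|_{L^2(\mu)}^2)-1$. This tends to zero, since $\sqrt n\varphi\to\mathrm if$ in $L^2(\mu)$ and $\mathcal Pf=0$. \qed

\section{Proof of Proposition~\ref{prop:plan}}\label{app:plan}

\subsection{A regular solution of the smoothed equations}

Let $\tilde u$, $\tilde y$, and $\tilde A$ be regular, with values in $\R^I$, $\mathcal Y$, and $\one^\perp$. Let $\mathsf e(s)=e^{-s}$ and fix $\ep>0$. For every $n\le\infty$, define
\begin{align*}
\tilde X&=\mathsf e*\tilde A+J^{-1}(\beta-\zeta_\delta)\one,&
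\varpi&=\tilde X'-\xi_\delta'-R\tilde u+\Gamma\tilde y,\\
u^{(1)}&=\tilde u+\Phi_1(\varpi),&
y^{(1)}&=\tilde y+\Phi_2(\varpi),\\
Z^{(1)}&=\tilde X-\Gb*u^{(1)},&
v&=V_\ep\big(Z^{(1)},(Z^{(1)})'\big),\\
u^{(2)}&=u^{(1)}-\lambda^*v,&
Z^{(2)}&=Z^{(1)}+(\Gb\lambda^*)*v.
\end{align*}
Here $\varpi\in\one^\perp$ because $\one\cdot\xi_\delta'=-\zeta_\delta'$. The processes $\zeta_\delta$, $\zeta_\delta'$, and $\xi_\delta'$ are regular. Also,
\[
(\mathsf e*\tilde A)'=\tilde A-\mathsf e*\tilde A,\qquad (\Gb*u^{(1)})'=Pu^{(1)}-G*u^{(1)}.
\]
Hence all the processes just defined are regular. By Lemmas~\ref{lem:steer} and~\ref{lem:surge}, the triple $(u^{(2)},y^{(1)},Z^{(2)})$ solves \eqref{eq:b1}--\eqref{eq:b2} with noise $(\xi_\delta,\zeta_\delta)$, and $Z^{(2)}\ge2\ep\one$. Taking $\tilde u$, $\tilde y$, and $\tilde A$ to be zero shows that $\gamma_\delta<\infty$.

\subsection{Choice of the inputs}

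Work with the Gaussian noise, and take $(u,y,Z)$ feasible for the $\delta$-problem with cost less than $\gamma_\delta+\delta/2$. Then $X$ and $X'=\xi_\delta'+Ru-\Gamma y$ are causal and in $L^p$. With $A=\Pi(X+X')$, integration by parts gives $\Pi X=\mathsf e*A$.

Bounded continuous functions of finitely many variables $W(f)$, with $f\in H\cap L^1\cap L^\infty$, are dense in $L^p(\F_0^\infty)$. We can thus choose a sequence of regular inputs $(\tilde u,\tilde y,\tilde A)$, with the required ranges, converging to $(u,y,A)$ in $L^p$ at time zero. By first truncating $u$ and then using bounded convergence, we can also arrange that $\E\ell(\tilde u(0))\to\E\ell(u(0))$.

Along this sequence, $\varpi\to0$, $Z^{(1)}\to Z$, and $(Z^{(1)})'\to Z'$ in $L^p$. Since $Z\ge0$, the probability that $\min_jZ^{(1)}_j(0)<-\ep$ tends to zero. Lemma~\ref{lem:surge} and uniform integrability give $\limsup\|v(0)\|_p\le C\ep$.

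Because $u^{(2)}\le\tilde u$, inequality \eqref{eq:pert} applies. We may therefore fix a small $\ep$, and then the inputs, so that $(u^{(2)},y^{(1)},Z^{(2)})$ has Gaussian cost less than $\gamma_\delta+\delta$. By Lemma~\ref{lem:noise}(a), its cost under $W^n$ converges to its Gaussian cost.

\subsection{Restoring the unsmoothed noise}

Write $\delta=2^{-k_0}$ and $k_n=\lfloor\log_2n\rfloor$, with $k_\infty=\infty$. For $k_0\le k<k_n$, set
\[
\Delta_k=\xi_{2^{-k-1}}-\xi_{2^{-k}},\qquad \ep_k=2^{-k/4},\qquad v_k=V_{\ep_k}(\Delta_k,\Delta_k').
\]
By \eqref{eq:bern}, $\|\xi(t)-\xi(t-s)\|_q\le C_q(\sqrt s+n^{-1/2})$. Thus, at any fixed time,
\[
\|\Delta_k\|_q\le C_q2^{-k/2},\qquad \|\Delta_k'\|_q\le C_q2^{k/2}.
\]
Markov's inequality of order $6q$ gives $\mathbb P(|\Delta_k|>\ep_k)^{1/(2q)}\le C_q2^{-3k/4}$. By Lemma~\ref{lem:surge} and the Cauchy--Schwarz inequality, $\|v_k\|_q\le C_q2^{-k/4}$. Hence $\bar v=\sum_{k_0\le k<k_n}v_k$ satisfies $\|\bar v\|_q\le C_q\delta^{1/4}$, with $C_q$ independent of $n$ and $\delta$. Define
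\[
u^n=u^{(2)}-\lambda^*\bar v,\qquad y^n=y^{(1)},\qquad Z^n=Z^{(2)}+(\xi-\xi_\delta)+(\Gb\lambda^*)*\bar v.
\]
These processes are causal. They solve \eqref{eq:b1}--\eqref{eq:b2}, because $R\lambda^*=0$ and $\one\cdot(\xi-\xi_\delta)=\zeta_\delta-\zeta$.

Property (a) follows from Lemma~\ref{lem:noise}(a) and the bounds above. Lemma~\ref{lem:surge} gives $\Delta_k+(\Gb\lambda^*)*v_k\ge0$. Summing over $k$ yields, for finite $n$,
\[
Z^n\ge2\ep\one+\xi-\xi_{2^{-k_n}},
\]
and the last difference has $L^q$ norm at most $C_qn^{-1/2}$. For $n=\infty$, the inequality holds with any $k\ge k_0$ in place of $k_n$, and we let $k\to\infty$. This proves (b). Property (c) follows from \eqref{eq:pert}, the bound on $\bar v$, and $\E(\xi-\xi_\delta)=0$. \qed

\section{Proof of Proposition~\ref{prop:close}}\label{app:close}

Pass to a subsequence along which the average costs converge to their limit inferior $c_*$, which we may assume finite. By Corollary~\ref{cor:delta}, it suffices to fix $\delta$ and show that $\gamma_\delta\le c_*$.

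\subsection{Compactness}

Let $\vartheta$ be uniform on $[0,T_n]$ and independent of everything else. If $U\ge0$ vanishes outside $[0,T_n]$, then
\begin{equation}\label{eq:shift}
\E U(\vartheta+t)\le\E U(\vartheta),\qquad t\in\R.
\end{equation}
Lemma~\ref{lem:loss} thus gives $\sup_t\|u(\vartheta+t)\|_p\le C$. The equation for $\one\cdot X$, the condition $Z\ge0$, and \eqref{eq:err} give the same bound for $Z$. Set
\[
u_n(t)=(\rho_\delta*u)(\vartheta+t),\qquad Z_n(t)=(\rho_\delta*Z)(\vartheta+t),\qquad \tilde W_n(f)=W_n(f_\vartheta).
\]
Each derivative of $u_n$ and $Z_n$ is bounded in $L^p$, uniformly in $n$ and $t$. Hence $(u_n,Z_n)$ is tight for locally uniform convergence of functions and their first derivatives.

Along a subsequence, $(u_n,Z_n,\tilde W_n)$ converges in law to some $(\bar u,\bar Z,W)$, where $W$ is Gaussian white noise. Here convergence is first obtained on an orthonormal basis of $L^2(\mu)$, and it extends to all $f$ by the isometry. The laws of $\vartheta$ and $\vartheta+t$ differ by at most $|t|/T_n$ in total variation, so the limit is jointly stationary. We have $\bar Z\ge0$, and $\bar u$, $\bar Z$, and their first derivatives are in $L^p$. Jensen's inequality, \eqref{eq:shift}, and Fatou's lemma give
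\[
\E[\ell(\bar u(0))+h\cdot\bar Z(0)]\le c_*.
\]

\subsection{The limiting equations}

With probability tending to one, $[\vartheta-1,\vartheta]\subset[t_0,T_n]$. On this event, convolve the first state equation with $\rho_\delta'$ and the second with $\rho_\delta$. The contribution of $Y$ is $\Gamma\int\rho_\delta(\vartheta-s)\,dY(s)\in\Gamma\mathcal Y$. The contributions of the errors vanish in probability by \eqref{eq:err}.

The parts of $(\Gb*u_n)(0)$ and $(\Gb*u_n')(0)$ coming from $s>L$ have $L^1$ norm at most $C\int_L^\infty|\Gb|$. These convolutions therefore converge jointly with the other variables. Since $\Gamma\mathcal Y$ is closed, $\bar X=\bar Z+\Gb*\bar u$ satisfies
\[
\xi_\delta'+R\bar u-\bar X'\in\Gamma\mathcal Y,\qquad \one\cdot\bar X=\beta-\zeta_\delta
\]
almost surely at time zero, and by stationarity at each time. With $\bar y=\Phi_3(\xi_\delta'+R\bar u-\bar X')$, the triple $(\bar u,\bar y,\bar Z)$ is in $L^p$ and solves the equations of the $\delta$-problem.

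\subsection{Causality}

Let $\Psi_n$ be a fixed bounded continuous function of the paths of $(u_n,Z_n)$ on $(-\infty,0]$ and of finitely many $\tilde W_n(f')$ with $f'\in H$. Given $\vartheta=t$, it is measurable with respect to the time $t$ information. For $f\perp H$, hypothesis (i) therefore gives
\[
\E\big[\Psi_ne^{\mathrm i\tilde W_n(f)}\big]-\E[\Psi_n]\,\E\big[e^{\mathrm i\tilde W_n(f)}\big]\to0.
\]
In the limit, $\{W(f):f\perp H\}$ is independent of the $\sigma$-field generated by $\F_0^\infty$ and the past of $(\bar u,\bar Z)$. It follows that $\E[(\bar u,\bar y,\bar Z)(0)\mid W]$ is $\F_0^\infty$-measurable.

By joint stationarity, $t\mapsto\E[(\bar u,\bar y,\bar Z)(t)\mid W]$ is causal. Conditioning preserves the linear equations and the convex constraints, and it does not increase the cost. Hence $\gamma_\delta\le c_*$. \qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

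Here $W$ is equivalent to a two-sided Brownian motion $B$, and $\F_t^\infty$ is generated by its increments before time $t$. Note that $\ell(u)=\theta\sum_iu_i^2/(2\lambda_i^*)$. We use two standard facts about entropy relative to the law of $B$ on $[0,T]$; see \cite{Leh}.

First, if $u$ is adapted to a filtration for which $B$ is a Brownian motion, the law of $B+\int_0^\cdot u$ has entropy at most $\theta^{-1}\E\int_0^T\ell(u)\,dt$. Second, under any law of finite entropy, the canonical process has such a decomposition for its own filtration, with equality.

Take an admissible triple of finite cost, and put $\tilde B=B+\int_0^\cdot u$. Since $\Gamma=0$, equations \eqref{eq:b1}--\eqref{eq:b2} say that
\begin{equation}\label{eq:detZ}
Z(t)=x_0+\sum_i\big(e_{d_i}\tilde B_i(t-\tau_i)-e_{o_i}\tilde B_i(t)\big),
\end{equation}
where $x_0=X(0)-\sum_ie_{d_i}B_i(-\tau_i)$ is $\F_0^\infty$-measurable and $\one\cdot x_0=\beta$. The right-hand side is continuous, and hence nonnegative for all $t$. Condition on $\F_0^\infty$. The Gibbs variational inequality and the first fact give
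\[
-\theta\log\pi_T(x_0)\le\E\Big[\int_0^T\ell(u)\,dt+\int_\tau^Th\cdot Z\,dt\,\Big|\,\F_0^\infty\Big].
\]
Taking expectations and optimizing over triples, we obtain
\[
-\theta\log\sup_{\one\cdot x=\beta}\pi_T(x)\le T\gamma\qquad\text{for every }T>\tau.
\]

Conversely, choose $x_0$ with $\one\cdot x_0=\beta$ such that $\pi_T(x_0)$ is at least half the supremum. Tilt the law of $B$ by the normalized integrand in the definition of $\pi_T(x_0)$. By the second fact, the canonical process under this law is $\tilde B=B+\int_0^\cdot u$ for a new Brownian motion $B$. The process $Z$ defined by \eqref{eq:detZ} is nonnegative on $[\tau,T]$, and
\[
\E\Big[\int_0^T\ell(u)\,dt+\int_\tau^Th\cdot Z\,dt\Big]=-\theta\log\pi_T(x_0).
\]
Extend $B$ to $\R$ with independent increments, and extend $u$ and $Z$ by zero. Along any sequence $T_n\to\infty$, Proposition~\ref{prop:close} applies with $t_0=\tau$, $Y=0$, and zero errors. Its hypothesis (i) holds because $H^\perp$ consists of the functions supported on $s>0$. Hence
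\[
\gamma\le\liminf_{T\to\infty}\Big(-\frac\theta T\log\sup_{\one\cdot x=\beta}\pi_T(x)\Big),
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sens}}\label{app:sens}

The problem is to minimize $\alpha_1\E u(0)^2$ over causal $u$ with $Z=-\zeta-\Gb*u\ge0$. We have $\zeta=\sum_kV_k^0$, where $V_k^0(t)=W(\ind\{\text{station }k,\ s\le t<s+\sigma\})$. These processes are independent, causal Ornstein--Uhlenbeck processes with covariances $(p_k/\eta_k)e^{-\eta_k|t|}$.

\subsection{Lower bound for equal rates}

If all rates are equal, they equal one. By memorylessness, $\zeta(t+s)-e^{-s}\zeta(t)$ is independent of $\F_t^\infty$ for $s\ge0$. Thus $dZ=-(Z+u)\,dt+\sqrt2\,dB$ for a standard $\F_t^\infty$-Brownian motion $B$. For a control of finite cost, It\^o's formula for $\log(Z+\ep)$ and stationarity give
\[
\E\frac Z{Z+\ep}+\E\frac1{(Z+\ep)^2}=\E\frac{-u}{Z+\ep}\le\frac{\E u^2}4+\E\frac1{(Z+\ep)^2}.
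\]
The equality and the Cauchy--Schwarz inequality also give $\E(Z+\ep)^{-2}\le\E u^2$, so $Z(0)>0$ almost surely. Letting $\ep\to0$ yields $\E u^2\ge4$.

\subsection{Controls obtained from densities}

Now allow arbitrary rates. For $v\in\R^K$, let $z=-\sum_kv_k$ and $\mathcal O=\{z>0\}$. Define
\[
\mathcal L=\sum_k(p_k\partial_k^2-\eta_kv_k\partial_k),\qquad \mathcal D=\sum_kp_k\partial_k,\qquad \mathcal D_1=\sum_kp_k\eta_k\partial_k.
\]
Suppose that $\varrho$ is a smooth positive probability density on $\mathcal O$, that $\jmath$ is smooth, that $\mathcal L^*\varrho=\mathcal D\jmath$, and that $f:=\jmath/\varrho$ equals $-2/z$ outside a compact subset of $\mathcal O$. Suppose also that $|v|$ and $f$ are in $L^2(\varrho)$. We claim that
\begin{equation}\label{eq:flux}
\gamma\le\alpha_1\int_{\mathcal O}\jmath^2/\varrho.
\end{equation}

A direct calculation gives $(\mathcal L+f\mathcal D)(|v|^2-\log z)\le C(1+|v|^2)$. The diffusion $V$ with generator $\mathcal L+f\mathcal D$ therefore neither explodes nor leaves $\mathcal O$. Moreover, $\int(\mathcal L\varphi+f\mathcal D\varphi)\varrho=0$ for all $\varphi\in C_c^\infty(\mathcal O)$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, this identity implies that the martingale problem has a stationary solution with marginal $\varrho$. Extend it to all of $\R$ and put $u=f(V)$. Then
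\[
V_k(t)=V_k^0(t)+p_k\int_0^\infty e^{-\eta_ks}u(t-s)\,ds,
\]
where $V^0$ is the stationary Ornstein--Uhlenbeck process driven by the same Brownian motion. It has the law described above. Future Brownian increments are independent of the past of $(V,V^0)$, so $\E[u(t)\mid V^0]$ is a stationary functional of the past of $V^0$. This control is admissible because $z(V)>0$, and Jensen's inequality gives \eqref{eq:flux}.

\subsection{An improving perturbation}

Let $\varrho_0$ be $2z^2$ times the density of $V^0(0)$, restricted to $\mathcal O$, and let $\jmath_0=-2\varrho_0/z$. Since $z(V^0(0))$ is standard normal, $\varrho_0$ is a probability density and $\int\jmath_0^2/\varrho_0=4$. Since $p_k\partial_k\log\varrho_0=-\eta_kv_k-2p_k/z$, we have $\mathcal L^*\varrho_0=\mathcal D\jmath_0$. Thus $\gamma\le4\alpha_1$, which settles the case of equal rates.

For $\varphi\in C_c^\infty(\mathcal O)$, put
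\[
\varrho_1=\mathcal D^2\varphi,\qquad \jmath_1=\mathcal D\mathcal L^*\varphi-2\mathcal D_1\varphi.
\]
The identity $\mathcal L^*\mathcal D=\mathcal D\mathcal L^*-\mathcal D_1$ gives $\mathcal L^*\varrho_1=\mathcal D\jmath_1$. Hence \eqref{eq:flux} applies to $(\varrho_0+s\varrho_1,\jmath_0+s\jmath_1)$ for all small $|s|$. Using $\mathcal D\log z=-1/z$ and $\mathcal L\log z=-1/z^2+\eta\cdot v/z$, the derivative of $\int\jmath^2/\varrho$ at $s=0$ is
\[
\int\Big(-\frac4z\,\jmath_1-\frac4{z^2}\,\varrho_1\Big)=-4\int\frac{\eta\cdot v}z\,\mathcal D^2\varphi=-8\int\frac{\varphi}{z^3}\sum_k\Big(\eta_k-\sum_lp_l\eta_l\Big)v_k.
\]
If the rates are not all equal, this is nonzero for some $\varphi$. A small $s$ of the appropriate sign then gives $\gamma<4\alpha_1$. \qed

\end{document}
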